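# Exact Function Values versus Stochastic Gradients: The Optimal Trade-off in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stochastic L-BFGS method of Liu, Li and Zhang samples the gradient but uses exact values of the objective. We determine what any algorithm can gain from this combination. Let $f$ be an average of $n$ functions on $\mathbb R^d$, each $L$-smooth, with initial gap at most $\Delta$. Suppose that $T=L\Delta/\epsilon^2$ exceeds an absolute constant and that $d\ge\log(nT)$. Up to absolute constants, a randomized algorithm can find an $\epsilon$-stationary point of every such $f$ with $V$ exact values and $G$ component gradients if and only if
$$V\gtrsim dT,\qquad\text{or}\qquad G\gtrsim n+\sqrt n\,T,\qquad\text{or}\qquad V\gtrsim d\ \text{ and }\ VG\gtrsim dT^2.$$
The full theorem also covers bounded variance, full-gradient snapshots, and components that are less smooth than their average. If only the average is assumed smooth, the mixed regime disappears. In smaller dimensions the characterization holds up to a factor $(nT)^{O(1/d)}$.

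**Keywords:** nonconvex stochastic optimization; oracle complexity; exact function values; variance reduction; lower bounds

## 1. Introduction

Many learning problems have the form
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Without convexity, the usual goal is an $\epsilon$-stationary point, meaning a point with $\|\nabla f(x)\|\le\epsilon$. Stochastic approximation [1] replaces the gradient by a mini-batch estimate $g_k$. Stochastic quasi-Newton methods [2] then iterate $x_{k+1}=x_k-\alpha_kH_kg_k$.

In [3], Liu, Li and Zhang build $H_k$ from a modified secant equation inspired by [4]. Its correction is proportional to
$$2[f(x_{k-1})-f(x_k)]+(g_k+g_{k-1})^T(x_k-x_{k-1}).\tag{2}$$
Assuming that $H_k$ has uniform spectral bounds and depends only on earlier batches, they obtain the complexity $O(\epsilon^{-2/(1-\beta)})$ for steps $\alpha_k\propto k^{-\beta}$ with $\frac12<\beta<1$. In (2) the gradients are sampled, while the values are exact. Their variance-reduced method uses full gradients as well. To know how far these results can be improved, one must account for all three kinds of information.

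Much is known about each kind separately. SGD [5] and recursive variance reduction [6,7] give upper bounds for sampled gradients. Carmon et al. [8] proved that gradient descent is optimal for exact gradients. Arjevani et al. [9] proved the stochastic lower bounds $\epsilon^{-4}$ and $\epsilon^{-3}$. Their oracle also returns exact values, but the dimension exceeds the number of queries, so finite differences are unaffordable. Peng, Tang and Jia settled individually smooth finite sums in high dimension [10] and proved an $\Omega(d\epsilon^{-2})$ bound for deterministic methods using values [11]. Randomized value methods are treated in [11,12]. For exact gradients, optimal lower bounds now hold in fixed dimension [13,14]. The closest two-resource result that we know is the gradient–Hessian trade-off of Wu et al. [15].

These results leave two questions:

- Can exact values and sampled gradients together succeed with budgets that are each far too small alone?
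- If so, what is the optimal rate of exchange between them?

Theorem 2 answers both, for $L\Delta/\epsilon^2$ above an absolute constant. It is sharp up to constants once the dimension is logarithmic, and it loses a power $O(1/d)$ of the problem parameters below that. With smooth components, the two budgets trade along a hyperbola. Under the assumptions that [3] places on the problem, combining them saves at most a constant factor in the same range of dimensions. To our knowledge, the joint lower bound is new. We claim no priority for its single-oracle special cases.

Several ingredients come from earlier work. The upper bound is the SARAH/SPIDER argument [6,7,16] with a different source of snapshots. Sequential disclosure of hidden vectors follows [8,9]. Valleys cut into a background function appear in [17,18], and nested paths appear in [14,19]. Spreading a hidden vector over the components is used in [10,20]. Our construction makes every stage affine in one Gaussian table, so that all three kinds of query can be charged as linear measurements of that table.

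Section 2 gives the model and the algorithm. Section 3 proves the lower bound. Section 4 derives the complexity, and Section 5 concludes.

## 2. Premise Setting and Algorithm

### 2.1. Problem Class and Oracles

Fix $L,\Delta,\epsilon>0$, $\sigma\in[0,\infty]$ and $\ell\in[L,\infty]$. We consider problems (1) with continuously differentiable components that satisfy the following.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.** Every $\nabla f_i$ is $\ell$-Lipschitz.

An infinite parameter imposes no condition. The problem class of [3] has $\ell=\infty$. Put
$$T=\frac{L\Delta}{\epsilon^2},\qquad U=\frac{\ell\Delta}{\epsilon^2},\qquad B=\min\Big\{n,\,1+\frac{\sigma^2}{\epsilon^2}\Big\}.$$
Throughout, $T\ge T_0$ for an absolute constant $T_0$. The value $10^{16}$ suffices; we do not optimize any constants. The letters $c,C$ denote positive absolute constants that may change between occurrences.

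An algorithm with *budget* $(V,S,G)$ makes at most

- $V$ value queries, each returning the real number $f(x)$;
- $S$ full-gradient queries, each returning $\nabla f(x)$;
- $G$ component queries, each returning $f_i(x)$ and $\nabla f_i(x)$ for a chosen $i$.

The queries and the output are arbitrary measurable functions of a random seed and the earlier answers. A budget is *sufficient* if some such algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ on every problem in the class. We write
$$P=S+V/d.$$

### 2.2. Recursive Gradient Algorithm with Three Kinds of Snapshot

A *snapshot* is an estimate of $\nabla f(x)$ with mean squared error at most $\epsilon^2/6$. It can be obtained in three ways: from one full gradient, from $d+1$ values by forward differences with a small increment, or from at most $7B$ component queries. In the last case, use all components if $B=n$, and otherwise average $\lceil6B\rceil$ random ones.

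**Algorithm 1.** Given an integer $r\ge1$, set $N=\lceil24T\rceil$, $\tau=\lceil N/r\rceil$ and $x_0=0$. If $\ell=\infty$, take $r=N$. For $k=0,\dots,N-1$:

1. If $\tau$ divides $k$, let $g_k$ be a snapshot at $x_k$.
2. Otherwise draw $z=\lceil\tau\ell^2/L^2\rceil$ independent uniform indices. Obtain $g_k$ by adding to $g_{k-1}$ the average of $\nabla f_i(x_k)-\nabla f_i(x_{k-1})$ over these indices.
3. Set $x_{k+1}=x_k-g_k/(2L)$.

Return a uniformly chosen point among $x_0,\dots,x_{N-1}$.

**Lemma 1.** *Algorithm 1 succeeds with probability at least $2/3$. It uses at most $r$ snapshots and at most $5000U^2/r$ further component queries. If $r\ge N$, it uses no further queries.*

**Proof.** Let $e_k=g_k-\nabla f(x_k)$. Smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac1{4L}\Big(\|\nabla f(x_k)\|^2-\|e_k\|^2+\tfrac12\|g_k\|^2\Big).$$
In step 2 the increment of $e_k$ is conditionally centered, so
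$$\mathbb E\|e_k\|^2\le\mathbb E\|e_{k-1}\|^2+\frac1{4\tau}\mathbb E\|g_{k-1}\|^2.$$
Hence $\sum_k\mathbb E\|e_k\|^2\le N\epsilon^2/6+\frac14\sum_k\mathbb E\|g_k\|^2$. Summing the descent inequality yields
$$\frac1N\sum_k\mathbb E\|\nabla f(x_k)\|^2\le\frac{4L\Delta}N+\frac{\epsilon^2}6\le\frac{\epsilon^2}3,$$
and Markov's inequality applies. Step 2 occurs only if $r<N$. Its total cost is then at most $2zN\le8N^2\ell^2/(rL^2)\le5000U^2/r$. $\square$

## 3. Lower Bound Analysis

### 3.1. Basic Construction

The hard function hides a long sequence of Gaussian vectors, called *keys*. It is built from nested gadgets. A gadget is a chain of overlapping cells, and completing a smaller gadget inside one cell opens the way to the next.

**Scales.** Put
$$\nu=TBd,\qquad \Lambda_0=\max\{10^8,\nu^{5000/d}\},\qquad R_0=\Lambda_0^{10}.$$
Fix an integer $1\le m\le B$, and suppose that $X$ is a real number with $R_0^2\le X\le T$. As long as $R_{j-1}^2\le X/2$, define
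$$\Lambda_j=R_{j-1}^{1/10},\qquad b_j=\big\lfloor\min\{\Lambda_j,X/R_{j-1}^2\}\big\rfloor,\qquad R_j=\sqrt{b_j}\,R_{j-1}.$$
Let $J\ge0$ be the last index. Then $2\le b_j\le\Lambda_j\le\nu$ for $j\ge1$, and
$$X/2<R_J^2\le X,\qquad K:=b_1\cdots b_J>\frac X{2\Lambda_0^{20}}.\tag{3}$$
For $1\le j<J$ we have $b_j=\lfloor\Lambda_j\rfloor\ge\sqrt{\Lambda_j}$, so $\log\Lambda_{j+1}\ge\frac{41}{40}\log\Lambda_j$. Since $\Lambda_1=\Lambda_0$, it follows that
$$\sum_{j=1}^J\frac1{\log\Lambda_j}\le\frac{41}{\log\Lambda_0},\qquad\sum_{j=1}^J\frac1{\Lambda_j}\le\frac{41}{\Lambda_0}.\tag{4}$$

Set $W_0=R_0^2$ and $W_j=b_j(W_{j-1}+5\Lambda_j^8R_j)$. The definitions give
$$\Lambda_j^8R_j\le R_{j-1}^2/\Lambda_j.\tag{5}$$
Thus $W_j/R_j^2$ grows by at most $5/\Lambda_j$ at step $j$, and (4) gives $W_j\le2R_j^2$.

**Blocks.** Split $x=(x^{(0)},\dots,x^{(J)})$. For $j\ge1$, block $j$ has dimension $2p_j+1$, where $p_j=\lceil24\log\nu/\log\Lambda_j\rceil$. By (4), these blocks use at most $51\cdot41\log\nu/\log\Lambda_0\le d/2$ coordinates. Block $0$ takes the remaining $p_0\ge d/2$ coordinates. Therefore
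$$\Lambda_j^{-p_j/8}\le\nu^{-3}\qquad(0\le j\le J).\tag{6}$$
We write $\partial_j$ for differentiation in block $j$.

**Cutoffs.** Fix smooth nonincreasing functions $\psi$ and $\phi$ such that

- $\psi=1$ on $(-\infty,6]$ and $\psi=0$ on $[7,\infty)$;
- $\phi=2$ on $(-\infty,5]$, $\phi=0$ on $[8,\infty)$, and $\phi'\le-1$ on $[6,7]$.

Let $\rho(y)=\chi(\|y\|)y/\|y\|$, where $\chi$ is smooth, $\chi(t)=t$ on $[0,2]$, $0\le\chi'\le1$, and $\chi$ is constant on $[3,\infty)$. In every dimension, $\|\rho\|\le3$, $\|D\rho\|\le1$ and $\|D^2\rho\|\le C$.

A *gadget of level $j$* is a pair $(F,E)$ of smooth functions of blocks $0,\dots,j$. The function $E$ takes values in $[0,1]$, depends only on block $j$, and signals completion. When discussing level $j$, we write $y=x^{(j)}/R_j$ and drop the index from $\Lambda_j,R_j,b_j,p_j$.

**Level 0.** Draw a *table* of independent rows $\xi_1,\dots,\xi_m\sim\mathcal N(0,\Lambda I_p/p)$. Its key is $u=m^{-1/2}\sum_k\xi_k$. Define
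$$Q_0(y)=\|y\|^2,\qquad F=-2R\Lambda\langle u,\rho(y/\Lambda)\rangle-6R\Lambda^2,\qquad E=\psi(\|y-u\|^2).\tag{7}$$
Assign each row to $\lfloor n/m\rfloor$ of the $n$ component indices, disjointly. If row $k$ is assigned to $i$, put
$$u^{[i]}=\frac{n}{\sqrt m\,\lfloor n/m\rfloor}\,\xi_k.$$
For unassigned $i$, put $u^{[i]}=0$. Then $\frac1n\sum_iu^{[i]}=u$.

**Level $j\ge1$.** Write $y=(s,a_0,a_1)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, and read the index of $a_k$ modulo 2. Take independent gadgets $(F_k,E_k)$ of level $j-1$, for $1\le k\le b$. Put $u_0=u_1=0$, and draw independent keys $u_2,\dots,u_{b+1}\sim\mathcal N(0,\Lambda I_p/p)$. Define
$$Q_j(y)=\Lambda^5s^2+\|a_0\|^2+\|a_1\|^2,$$
$$q_k(y)=4(s-k)^2+\|a_k-u_k\|^2+\frac{\|a_{k-1}-u_{k-1}\|^2}{9\Lambda^2}\qquad(1\le k\le b+1).$$
The $k$th *cell* is $\mathcal C_k=\{q_k\le8\}$. Write $\psi_k=\psi(q_k)$, $\phi_k=\phi(q_k)$ and $\psi_{b+2}=0$. For $1\le k\le b$, let $y_k$ be the point with $s=k+\frac12$, $a_k=u_k$ and $a_{k+1}=u_{k+1}$.

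With $A=\Lambda^8$ and $D=W_{j-1}+3AR$, put
$$\pi_k=R\big(\Lambda^3+Q_j(y)-\|y-y_k\|^2\big),\qquad h_k=F_k-E_k\pi_k-(k-1)D\qquad(k\le b),$$
and $h_{b+1}=-bD$. The gadget is
$$F=\sum_{k=1}^{b+1}(1-\psi_{k+1})(\psi_kh_k-AR\phi_k),\qquad E=\psi_{b+1}.\tag{8}$$

**The instance.** Let $\bar Q_j=\sum_{t\le j}R_tQ_t(x^{(t)}/R_t)$. Take a gadget $(F,E)$ of level $J$ and set
$$f=\bar Q_J+F.$$
To obtain $f_i$, replace $u$ by $u^{[i]}$ in the function $F$ of every level-0 gadget, leaving every $E$ unchanged. Since (8) is affine in the $F_k$, the components average to $f$. There are $K$ keys of level 0 and at most $2K$ other keys.

A realization is *regular* if every key of level $j$ has norm at most $\Lambda_j$, every row has norm at most $\Lambda_0$, and $\|u_{k+2}-u_k\|>6$ for $1\le k<b$ in every gadget of positive level.

### 3.2. Key Lemmas

We first record the geometry of a regular gadget of positive level. On $\mathcal C_k$ we have
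$$|s-k|\le\sqrt2,\qquad\|a_k-u_k\|<3,\qquad\|y\|\le10\Lambda.$$
Only consecutive cells can meet. Indeed, a difference of 2 in the indices is excluded by regularity, and a larger difference by $2\sqrt2<3$. Consequently the weights $w_k=\psi_k(1-\psi_{k+1})$ satisfy $\sum_kw_k\le1$.

Each $q_k$ is convex, each $\sqrt{q_k}$ is 2-Lipschitz, and
$$\|y_k\|\le2\Lambda,\qquad q_k(y_k)<2,\qquad q_{k+1}(y_k)=1.$$
Convexity therefore gives
$$\langle\nabla q_l(y),y-y_k\rangle\ge3\quad\text{if }l\in\{k,k+1\}\text{ and }q_l(y)\ge5.\tag{9}$$
Finally, $0\le\pi_k\le AR$ and $\|\nabla Q_j\|\le3\Lambda^6$ on $\mathcal C_k$.

**Lemma 2.** *A regular gadget of level $j$ satisfies $-W_j\le F\le0$. For every constant $\theta\ge0$,*
$$\|\nabla(\bar Q_j+F-\theta E)(x)\|<\tfrac12\quad\Longrightarrow\quad E(x)=1.$$

**Proof.** Write $\Phi=\bar Q_j+F-\theta E$. We use induction on $j$.

At level 0, $F\in[-12R\Lambda^2,0]\subset[-W_0,0]$. If $\|y\|\le2\Lambda$, then
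$$\nabla\Phi=2\big(1+\theta|\psi'(\|y-u\|^2)|/R\big)(y-u).$$
A gradient of norm below $\frac12$ thus forces $\|y-u\|<\frac14$, so $E=1$. If $\|y\|>2\Lambda$, then $E$ vanishes nearby and $\|\nabla\Phi\|\ge2\|y\|-2\|u\|>1$.

Now let $j\ge1$. By induction, for $k\le b$,
$$-kD+2AR\le h_k\le-(k-1)D\quad\text{on }\mathcal C_k.\tag{10}$$
Hence $0\ge F\ge-bD-4AR\ge-W_j$.

Subtracting $\theta E$ from $F$ amounts to replacing $h_{b+1}$ by $-bD-\theta$, and we do so below. Differentiation gives
$$\partial_j\Phi=v+\sum_l\lambda_l\nabla q_l,$$
where
$$v=\Big(1-\sum_{k\le b}w_kE_k\Big)\nabla Q_j+2\sum_{k\le b}w_kE_k(y-y_k),$$
$$\lambda_l=-A(1-\psi_{l+1})\phi'(q_l)+\frac{\psi'(q_l)}R\Big[(1-\psi_{l+1})h_l-\psi_{l-1}h_{l-1}+AR\phi_{l-1}\Big].$$
Terms with index $0$ are absent.

The bracket is nonpositive on $\mathcal C_l$. Outside $\mathcal C_{l-1}$ it equals $(1-\psi_{l+1})h_l\le0$. Inside $\mathcal C_{l-1}$ we have $\psi_{l+1}=0$, so by (10) it is at most $h_l-h_{l-1}+2AR\le0$. Thus $\lambda_l\ge0$, and $\lambda_l=0$ unless $5<q_l<8$.

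Suppose that $\|\nabla\Phi(x)\|<\frac12$. Let $k$ be the largest index with $q_k(y)\le7$, if there is one.

*Case 1: $6\le q_k(y)\le7$.* Here $\lambda_k\ge A$ and $\|v\|\le3\Lambda^6$. Choose $l\le b$ so that every cell containing $y$ is $\mathcal C_l$ or $\mathcal C_{l+1}$. By (9),
$$\langle\partial_j\Phi,y-y_l\rangle\ge3\Lambda^8-36\Lambda^7>12\Lambda\ge\|y-y_l\|,$$
a contradiction.

*Case 2: $q_k(y)<6$.* If $k=b+1$, then $E=1$, as required. Otherwise, near $x$ we have $E=0$ and $F=h_k-AR(\phi_k+\phi_{k+1})$. The gradient of $\Phi$ in the lower blocks is then that of $\bar Q_{j-1}+F_k-\pi_k(y)E_k$. Since $\pi_k(y)\ge0$, induction gives $E_k=1$.

Hence $v=2(y-y_k)$, and (9) yields $\langle\partial_j\Phi,y-y_k\rangle\ge2\|y-y_k\|^2$. It follows that $\|y-y_k\|\le\frac14$ and $q_{k+1}(y)\le\frac94$. This contradicts the choice of $k$.

*Case 3: $q_l(y)>7$ for every $l$.* Here $v=\nabla Q_j$. If a point $y'$ satisfies $q_l(y')\le q_l(y)$ for every cell $\mathcal C_l$ containing $y$, convexity gives
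$$\langle\partial_j\Phi,y-y'\rangle\ge\langle\nabla Q_j(y),y-y'\rangle.\tag{11}$$

Suppose first that $y$ lies in no cell of index at least 2. Take $y'=0$, for which $q_1(0)=4$. The right side of (11) is at least $2\|y\|^2$. So $\|y\|\le\frac14$ and $q_1(y)\le\frac{25}4<7$, a contradiction.

Otherwise let $k\ge2$ be the largest index with $y\in\mathcal C_k$. Put $\delta=1/(54\Lambda^2)$ and define $y'$ by
$$s'=\min\{s,k\}-\delta,\qquad a'_{k-1}=u_{k-1},\qquad a'_k=u_k.$$
Then $q_{k-1}(y')\le4+\frac49<7$. If $s\ge k$, we also have $q_k(y')=4\delta^2<7$. If $s<k$, the first and third terms of $q_{k-1}(y)$ are at most 4 and 1, so $\|a_{k-1}-u_{k-1}\|^2>2$. In that case
$$q_k(y)\ge4(k-s)^2+12\delta\ge4(k-s+\delta)^2=q_k(y').$$
Thus (11) applies in both cases. Since $s\ge2-\sqrt2>\frac12$, its right side is at least
$$\Lambda^5\delta-\tfrac12\big(\|u_{k-1}\|^2+\|u_k\|^2\big)\ge\Lambda^3/54-\Lambda^2>12\Lambda\ge\|y-y'\|.$$
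This is again a contradiction. $\square$

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that every regular realization satisfies $f(0)-\inf f\le2X$ and*
$$\|\nabla^2f\|\le C_0,\qquad\|\nabla^2f_i\|\le C_0\sqrt m,\qquad\|\nabla f_i-\nabla f\|\le C_0\Lambda_0^2\sqrt m.$$
*If $m=1$, all components equal $f$.*

**Proof.** The gap bound follows from Lemma 2, $\bar Q_J\ge0=\bar Q_J(0)$ and $W_J\le2X$. Also $\|\nabla^2\bar Q_J\|\le2$.

At level $j\ge1$ write
$$F=\sum_{k\le b}w_kF_k+Z,$$
where $Z$ depends only on blocks $j-1$ and $j$. Near any point, at most two terms of (8) are nonzero. For $r\le2$, the derivatives of order $r$ obey the following bounds:

- those of $\psi_k,\phi_k,w_k$ are at most $CR_j^{-r}$;
- those of $E_k$ are at most $CR_{j-1}^{-r}$;
- those of $\pi_k$ on $\mathcal C_k$ are at most $\Lambda_j^8R_j^{1-r}\le R_{j-1}^2R_j^{-r}$, by (5).

Together with $bD\le2R_j^2$, these give
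$$\|\partial_tZ\|\le CR_t,\qquad\|\partial_t\partial_{t'}Z\|\le CR_t/R_{t'}\qquad(t\le t').\tag{12}$$

We claim that $F$ satisfies (12) at every level, with a constant independent of the level. At level 0 this follows from (7).

Consider $\partial_tF$. At level $t\ge1$ it is $O(R_t)$, because $|F_k|\le2R_{t-1}^2$. At level $t+1$ it gains one term $\partial_tZ$. At all later levels it equals $\sum_kw_k\partial_tF_k$, so its bound does not increase.

Next consider $\partial_t\partial_{t'}F$ at level $t'$. For $t=t'$ it is $O(1)$, by the bound on $|F_k|$. For $t<t'$ it equals
$$\sum_k\partial_{t'}w_k\otimes\partial_tF_k+\partial_t\partial_{t'}Z=O(R_t/R_{t'}).$$
At a later level $j$, the term $Z$ contributes only if $t=t'=j-1$, and averaging with the weights $w_k$ does not increase the bound. This proves the claim.

Since $R_t/R_{t'}\le2^{-(t'-t)/2}$, the symmetric matrix of block norms of $\nabla^2F$ has bounded row sums. Hence $\|\nabla^2f\|\le C$.

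Finally, let $Y$ be the change in a gadget's function $F$ on passing to component $i$. At level 0, $\|u^{[i]}-u\|\le3\sqrt m\,\Lambda_0$. The derivatives of $Y$ of order $r\le2$ are therefore at most $C\sqrt m\,\Lambda_0^2R_0^{1-r}$. At higher levels $Y=\sum_kw_kY_k$. The same argument gives
$$\|\partial_tY\|\le C\sqrt m\,\frac{\Lambda_0^2R_0}{R_t},\qquad\|\partial_t\partial_{t'}Y\|\le C\sqrt m\,\frac{\Lambda_0^2R_0}{R_tR_{t'}}.$$
Summing the geometric series and using $\Lambda_0^2\le R_0$ proves the remaining bounds. If $m=1$, then $u^{[i]}=u$ for all $i$. $\square$

We now turn to the information in a query. Order the keys of a gadget recursively: the keys of $(F_1,E_1)$, then $u_2$, then the keys of $(F_2,E_2)$, then $u_3$, and so on up to $u_{b+1}$.

The *gates* of $u_k$ are $\psi_k$ and $\phi_k$. The gate of a level-0 key is its function $E$. In every gadget, $E$ is thus a gate of the last key. A point *hits* $u_k$ if $\|a_k-u_k\|\le3$, and it hits a level-0 key $u$ if $\|y-u\|\le3$. The gates of a key vanish near every point that does not hit it.

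**Lemma 4.** *Fix a level-0 key $u$. Obtain $\hat f$ and $\hat f_i$ from $f$ and $f_i$ by replacing the gates of $u$ and of all later keys by zero. For every realization,*
$$\hat f=\zeta+\omega\langle u,\rho_0\rangle,\qquad\hat f_i=\zeta_i+\omega\langle u^{[i]},\rho_0\rangle,\qquad\rho_0(x)=\rho\Big(\frac{x^{(0)}}{R_0\Lambda_0}\Big),$$
*where the functions $\zeta,\zeta_i,\omega$ are determined by the keys and tables preceding $u$.*

**Proof.** At level 0 this follows from (7). At a higher level, suppose that $u$ belongs to $(F_k,E_k)$. The replacement sets $E_k=0$, which removes $\pi_k$. It also removes all terms of (8) with index greater than $k$. What remains is $\psi_k\hat F_k$ plus a function determined by $u_0,\dots,u_k$ and the first $k-1$ smaller gadgets. The factor $\psi_k$ is determined by $u_{k-1}$ and $u_k$. Induction completes the proof. $\square$

A *measurement* of a table is an inner product of one row with a chosen vector.

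**Lemma 5.** *Let $\Lambda\ge10^8$, let $\xi_1,\dots,\xi_m\sim\mathcal N(0,\Lambda I_p/p)$ be independent, and let $u=m^{-1/2}\sum_k\xi_k$. If an observer makes at most $mp/2$ adaptive measurements and then names a point $a$, then*
$$\mathbb P(\|u-a\|\le6)\le\Lambda^{-p/8}.$$
*Moreover, $\mathbb P(\|u\|>\Lambda)\le\Lambda^{-p/8}$.*

**Proof.** Condition on the answers. The rows remain independent Gaussians with covariances $(\Lambda/p)\Pi_k$, where $\Pi_k$ projects onto the orthogonal complement of the directions measured in row $k$. This follows by induction, because each new measurement is fixed once the earlier answers are given.

Thus $u$ is conditionally Gaussian with covariance $(\Lambda/p)\Sigma$, where $\Sigma=\frac1m\sum_k\Pi_k$. The eigenvalues $\lambda_t$ of $\Sigma$ lie in $[0,1]$ and sum to at least $p/2$.

A scalar Gaussian $\xi$ with any mean satisfies $\mathbb Ee^{-\theta\xi^2}\le(1+2\theta\operatorname{Var}\xi)^{-1/2}$. Take $\theta=p/72$ and use $1+\lambda x\ge(1+x)^\lambda$ for $\lambda\in[0,1]$. The conditional probability in question is at most
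$$e^{p/2}\prod_t\Big(1+\frac{\lambda_t\Lambda}{36}\Big)^{-1/2}\le\Big(\frac{36e^2}{\Lambda}\Big)^{p/4}\le\Lambda^{-p/8}.$$
The second assertion follows from $\mathbb P(\chi_p^2>p\Lambda)\le2^{p/2}e^{-p\Lambda/4}$. $\square$

### 3.3. Lower Bound Theorem

**Proposition 1.** *Suppose that $P+G/m<K/4$. For every algorithm with this budget, there is a regular realization on which its output satisfies $\|\nabla f\|\ge\frac12$ with probability at least $9/10$.*

**Proof.** Run the algorithm against a simulator. The simulator keeps a *current* level-0 key, initially the first, and answers with the functions $\hat f,\hat f_i$ of Lemma 4 for that key. It has free access to all earlier keys and tables. By Lemma 4, it needs only the following measurements of the current table:

- for a value query, $m$ measurements, one of each row against $\rho_0(x)$;
- for a component query, at most $p_0$ measurements, to read one row;
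- for a full-gradient query, $mp_0$ measurements.

Once an answer brings the count for the current table to $mp_0/2$ or more, the next level-0 key becomes current. Since $p_0\ge d/2$, the total count is at most
$$mp_0\Big(S+\frac V{p_0}+\frac Gm\Big)\le2mp_0\Big(P+\frac Gm\Big)<\frac{Kmp_0}2.$$
So the simulator never runs out of keys. Call the current key and all later keys *open*. The last key of the whole construction stays open throughout.

Fix a key and an integer $t$. Consider the event that this key is open when the $t$th point is chosen and that this point hits it. The output counts as the last point. Condition on the seed and on all other keys and tables.

While the fixed key is open, the simulation depends on it only through fewer than $mp_0/2$ measurements if it has level 0. If it has positive level, the simulation does not depend on it at all. Stop the simulation when the $t$th point is chosen, or just before the answer that would close the key, whichever comes first. This defines an observer as in Lemma 5, with a table of one row in the second case. By (6), the event has probability at most $\nu^{-3}$.

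There are at most $Kdm\le\nu$ points and at most $3K$ keys. Regularity consists of at most $5K+Km$ conditions, and by Lemma 5 each fails with probability at most $\nu^{-3}$. Hence, with probability at least $1-9/\nu>9/10$, the realization is regular and no point hits a key that is open at the time.

On this event every simulated answer is the true answer, so the real run coincides with the simulated one. The output does not hit the last key, so $E=0$ there. Lemma 2 gives $\|\nabla f\|\ge\frac12$. Averaging over realizations proves the claim. $\square$

**Theorem 1.** *For all $d,n\ge1$ and $T\ge T_0$, every sufficient budget satisfies*
$$P+\frac G\mu\ge c\,(TB)^{-C/d}\min\Big\{T,\,1+\frac U{\sqrt\mu}\Big\}\qquad\text{for all }\mu\in[1,B].\tag{13}$$

**Proof.** Put $\Gamma=32C_0^2\Lambda_0^{20}$. Since $d^{1/d}\le2$, we have $\Gamma\le C(TB)^{C/d}$. Choose
$$m=\max\{1,\lfloor\mu/(2\Gamma)\rfloor\},\qquad M=\min\{T,U/\sqrt m\}.$$
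Then $\mu/(4\Gamma)\le m\le\mu$. If $m>1$, then also $\Gamma m\le\mu/2\le\mu-1\le\sigma^2/\epsilon^2$.

*Step 1: if $M\ge\Gamma$, then $P+G/m\ge M/(8\Gamma)$.* Use the construction with $X=M/(32C_0)\in[R_0^2,T]$. Rescale its components to
$$4\epsilon\eta\,f_i(x/\eta),\qquad\eta=4C_0\epsilon\max\{1/L,\sqrt m/\ell\}.$$
By Lemma 3, regular realizations satisfy both smoothness assumptions, and their gap is at most $8\epsilon\eta X=\Delta$. Their variance is zero if $m=1$. Otherwise it is at most $16C_0^2\Lambda_0^4m\epsilon^2\le\sigma^2$.

A gradient of norm at least $\frac12$ becomes one of norm at least $2\epsilon$. Proposition 1 and (3) therefore give $P+G/m\ge K/4\ge M/(8\Gamma)$.

*Step 2: $P+G/m\ge\frac12$ in all cases.* Draw a single table with $p=d$ and $\Lambda=10^8$. Define $u^{[i]}$ as before, and put
$$f_i(x)=\tfrac L2\|x\|^2-\epsilon\langle u^{[i]},x\rangle.$$
We have $\mathbb E\|u\|^2=\Lambda$ and $\mathbb E\frac1n\sum_i\|u^{[i]}\|^2\le2m\Lambda$. By Markov's inequality, with probability at least $1-3/\Lambda$ the gap is at most $\epsilon^2\Lambda^2/(2L)\le\Delta$ and the variance is at most $\epsilon^2\Lambda^2m\le\epsilon^2\Gamma m$. The variance is zero if $m=1$. On this event the problem belongs to the class.

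All queries can be answered with at most $md(P+G/m)$ measurements. Success requires $\|Lx/\epsilon-u\|\le1$ at the output. If $P+G/m<\frac12$, Lemma 5 bounds the probability of success by $\Lambda^{-d/8}\le1/10$. Averaging shows that the budget is insufficient.

The two steps give $P+G/m\ge(1+M)/(16\Gamma)$. Hence $P+G/\mu\ge(1+M)/(64\Gamma^2)$, which implies (13). $\square$

**Remark 1.** In both steps, one row determines the entire function used to answer a component query. Theorem 1 therefore remains true if component queries return all derivatives of $f_i$ at the queried point. In particular, sub-sampled Hessians do not evade it.

## 4. The Complexity of the Mixed Oracle

For $\gamma>0$, let $\mathcal R(\gamma)$ be the set of budgets that satisfy at least one of the following conditions:

1. $P\ge\gamma T$;
2. $G\ge\gamma\min\{TB,\ B+U\sqrt B\}$;
3. $P\ge\gamma$ and $PG\ge\gamma U^2$.

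**Theorem 2.** *Consider the class defined by Assumptions 1–3, with $T\ge T_0$. Every budget in $\mathcal R(C)$ is sufficient, and every sufficient budget belongs to $\mathcal R(c(TB)^{-C/d})$. In particular, if $d\ge\log(TB)$, conditions 1–3 characterize the sufficient budgets up to absolute constants.*

**Proof.** The value and full-gradient budgets pay for $S+\lfloor V/(d+1)\rfloor\ge P/2-1$ snapshots. Under condition 1, apply Lemma 1 with $r=N$. Under condition 3, apply it with $r=\lceil P/4\rceil$.

Under condition 2, take the snapshots from component queries. The choice $r=N$ costs $O(TB)$. If $U<\infty$, the choice $r=\lceil U/\sqrt B\rceil$ costs $O(B+U\sqrt B)$. This proves sufficiency.

For necessity, write the factor $c(TB)^{-C/d}$ in (13) as $2\gamma$, with $\gamma\le1$. Suppose that conditions 1 and 2 fail for this $\gamma$. Taking $\mu=B$ in (13) gives
$$P>\gamma\min\{T,1+U/\sqrt B\}.$$
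Since $P<\gamma T$, we obtain $U<\infty$ and $P>\gamma(1+U/\sqrt B)$. Together with $U\ge T$, this shows that $\mu=(\gamma U/P)^2$ lies in $[1,B]$.

For this $\mu$ we have $U/\sqrt\mu=P/\gamma<T$. Inequality (13) then gives $P+G/\mu\ge2P$, that is, $PG\ge\gamma^2U^2$. Every sufficient budget therefore belongs to $\mathcal R(\gamma^2)$. $\square$

Some dependence on the dimension is unavoidable: for $d=2$, $O(\sqrt T)$ values suffice [18].

**Corollary 1.** *Let $T\ge T_0$, $d\ge\log(TB)$ and $S=0$. Suppose that a component query costs 1 and a value costs $w\ge1$. The least cost of a sufficient budget is*
$$\Theta\big(\Psi(\min\{wd,B\})\big),\qquad\text{where }\Psi(t)=\min\{Tt,\ t+U\sqrt t\}.$$

**Proof.** The function $\Psi$ is increasing. Conditions 1 and 2 cost $\Omega(Twd)$ and $\Omega(\Psi(B))$, respectively. Condition 3 gives $wV=\Omega(wd)$ and $wV+G\ge2\sqrt{wVG}=\Omega(U\sqrt{wd})$.

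Conversely, if $wd>B$, use condition 2. Otherwise the budget $V=\lceil C\Psi(wd)/w\rceil$, $G=\lceil C\Psi(wd)\rceil$ satisfies condition 1 or 3. $\square$

For example, take $w=1$, $\ell=L$, $d=T$ and $B=n=T^2$. Either oracle alone needs order $T^2$ queries, whereas the two together need order $T^{3/2}$. On the other hand, values give no gain in order when $wd\ge B$.

We finally return to Algorithm 1 of [3], which uses one new exact value and $z$ component gradients per iteration.

**Corollary 2.** *Let $\ell=\infty$, $T\ge T_0$, $d\ge\log(TB)$ and $1\le z\le B$. The least $N$ for which the budget $(N,0,zN)$ is sufficient is*
$$\Theta\big(T\min\{d,B/z\}\big).$$

**Proof.** Condition 3 cannot hold. Conditions 1 and 2 become $N\gtrsim dT$ and $N\gtrsim TB/z$. $\square$

Fix $L,\Delta,\sigma>0$ and $z$. Under the hypotheses of Corollary 2, the bound $O(\epsilon^{-2/(1-\beta)})$ of [3] can be improved to $O(\epsilon^{-2}\min\{d,n,\epsilon^{-2}\})$ by changing the algorithm. No choice of secant equation, memory or step size can go further with the same information. In particular, the optimal order is $\epsilon^{-4}$ exactly when $\min\{d,n\}\gtrsim\epsilon^{-2}$. The construction in [9] reaches this order in dimension $\tilde O(\epsilon^{-6})$.

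## 5. Conclusions

We have determined which budgets of exact values, full gradients and component gradients suffice to find a stationary point. The answer is sharp up to constants when $T\ge T_0$ and $d\ge\log(TB)$. In this range, $d$ exact values are worth one full gradient, and smooth components allow a mixed regime with boundary $PG\asymp U^2$. Without component smoothness there is no mixed regime.

For fixed $d$ and $\epsilon\to0$, our bounds differ by a factor $(TB)^{O(1/d)}$. We have not removed this factor. For exact gradients alone, [13,14] give sharper fixed-dimensional results.
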